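# Innovation Representation with Finite Hidden Memory: Entropy, Alphabet Size and the Direction of Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An innovation representation generates a stochastic process by feeding i.i.d. letters into a deterministic system. Over finite alphabets the system is usually allowed to remember only its past outputs, and the best innovation is then a minimum entropy coupling. We ask what changes when the system has finitely many hidden states and a random initial state, but still reads one letter per output symbol and reproduces the process exactly. We answer this for stationary processes with a finite irreducible hidden Markov model, placing no bound on the number of states of the system. The infimum of the innovation entropy is determined by the Rényi entropy rates of order at least one. It exceeds the entropy rate by less than 0.402 bits, and has a closed form for binary first-order chains with positive transition probabilities. The smallest innovation alphabet has between $\tau+1$ and $\tau+A+5$ letters, where $A$ is the size of the output alphabet and $\tau$ is the transcendence degree of the word probabilities. We determine the trade-off between entropy and alphabet size up to a shift of $\tau+5$ letters. Finally, a process and its time reversal have exactly the same innovation laws.

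## I. Introduction

Consider a stationary process $X$ over $A$ symbols, and an i.i.d. process $Y$ over a finite alphabet. We study representations of the form

$$(X_k,S_k)=g(Y_k,S_{k-1}), \tag{1}$$

where $g$ is deterministic and the state $S_k$ takes finitely many values. We would like the innovation $Y_k$ to have low entropy and few letters.

Painsky, Rosset and Feder [1] studied this problem when the state is the observed past of $X$. A single letter must then be able to produce the next symbol after every possible history. For a Markov chain with $R$ histories, this generically takes $R(A-1)+1$ letters, and minimizing the entropy is the minimum entropy coupling problem, which also underlies entropic causal inference [2]. The optimal coupling can be approximated within a constant number of bits [3], [4], and arbitrarily well for a fixed number of marginals [5]. However, its entropy is at least that of the least predictable history, no matter how rare this history is. Yano and Yasutomi [6] showed that, for a mixing first-order chain, such representations approach the entropy rate only if the rows of the transition matrix are permutations of one another.

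The two requirements in [1, Sec. II] are that the innovations be independent and that $X$ be recoverable from them. Neither prevents the system from saving unused randomness for later. This suggests a question that, to our knowledge, has not been asked: *how much of the entropy and the alphabet can a finite hidden memory save?*

Several related problems are well understood. Finitary codes are exact and need only a small surplus of entropy, but use windows of unbounded length [7]. Rényi entropies govern approximate fixed-length conversion between i.i.d. sources [8], and majorization between their large powers [9]. Finite automata that may read unboundedly many input letters per output are studied in [10]. In (1) the rate is fixed, the memory is bounded and the output law is exact, so that both large deviations and arithmetic matter.

In this work we answer the question for irreducible hidden Markov processes. Theorem 1 gives two necessary conditions on the innovation, and shows that the first of them is sufficient up to a small perturbation with $\tau+5$ additional letters. The second shows that a term of size $\tau$ is unavoidable. We then find the least innovation entropy, and show that it is always within 0.402 bits of the entropy rate. Without a hidden state this gap can be arbitrarily close to $\log A$. Finally, we show that a hidden state removes any difference between the innovations of the two directions of time.

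## II. Problem Formulation

Throughout, $X=(X_k)_{k\ge1}$ is a stationary process over $A$ symbols with an *irreducible hidden Markov model*. That is, there are nonnegative $R\times R$ matrices $M_x$ whose sum is stochastic and irreducible, with stationary law $\pi$, such that

$$P(x^n)=\pi M_{x_1}\cdots M_{x_n}\mathbf 1 .$$

We denote the hidden state of the model by $W_k$. Such processes are ergodic, and include the irreducible Markov chains of every order.

A *law* is a finitely supported probability vector. The size of the support of $p$ is $|p|$, and logarithms are to base 2. We call $p$ an *innovation law* of $X$ if there is a system (1) such that:

(a) the letters $Y_k$ are i.i.d. with law $p$;

(b) the state set $\mathcal S$ is finite, and $S_0$ has an arbitrary law and is independent of $Y$;

(c) the output process has exactly the law of $X$.

Thus $Y_k$ is independent of the past, and $X^k$ is recovered from $(S_0,Y^k)$. Unlike in [1], a letter may carry information about later outputs, so we do not require that it can be constructed from $X^k$ alone.

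Let $B^*$ be the least number of letters of an innovation law. Let $H^*$ be the infimum of $H(p)$ over all innovation laws, and $H_B^*$ the infimum over those with at most $B$ letters. An empty infimum is $+\infty$.

Two invariants of $X$ enter the answer. The first is the family of Rényi entropy rates

$$h_\alpha=\lim_{n\to\infty}\frac1nH_\alpha(X^n),\qquad 0\le\alpha\le\infty,$$

where $H_\alpha(p)=\frac1{1-\alpha}\log\sum_{p_y>0}p_y^\alpha$, extended to $\alpha=1,\infty$ by continuity. Here $h=h_1$ is the entropy rate. The other limits exist by Fekete's lemma, since any two words satisfy $P(vw)\le P(v)P(w)/\pi_{\min}$. We say that a law $q$ *dominates* $X$ if $H_\alpha(q)\ge h_\alpha$ for all $\alpha\in[0,\infty]$. Both sides are nonincreasing in $\alpha$, and the inequality at $\infty$ follows from those at finite orders.

The second invariant is the transcendence degree $\tau$, over $\mathbb Q$, of the field $\mathbb K$ generated by the word probabilities $P(x^n)$. It is finite, since $\mathbb K$ lies in the field generated by the entries of the model.

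Let $V_q(k)$ be the sum of the $k$ largest masses of $q$. We write $q\succeq r$ if $V_q\ge V_r$. We use the standard properties of this majorization order [11], [3, Prop. 5]. Rényi entropies decrease along it, and it is preserved by products and by applying a function to a random variable. Also, if $P_{Z|U=u}\succeq w$ for all $u$, then $P_{UZ}\succeq P_U\otimes w$. In addition, we need two published results.

**Fact 1** (Jensen [9, Prop. 3.7]). *If $H_\alpha(r)>H_\alpha(q)$ for all $\alpha\in[0,\infty]$, then $q^{\otimes n}\succeq r^{\otimes n}$ for all large $n$.*

**Fact 2** (majorized alias method [3, Lemma 10]). *If $q\succeq r$, there is a channel that maps $r$ to $q$ and in which every input has at most two possible outputs.*

## III. Innovation Representation with a Hidden State

**Theorem 1.** *Let $X$ be a stationary process with an irreducible hidden Markov model.*

1. *Every innovation law of $X$ dominates $X$ and has at least $\tau+1$ letters.*
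2. *If $q$ dominates $X$, then for every $\varepsilon>0$ there is an innovation law $p$ with $|p|\le|q|+\tau+5$ and $\|p-q\|_1\le\varepsilon$.*

### A. Necessary Conditions

**Lemma 1.** *Every innovation law is realized by a system whose state chain is irreducible and stationary.*

*Proof.* Since $X$ is stationary, the law of $S_0$ may be replaced by the law of any $S_k$, and hence by their Cesàro limit. This limit is a mixture of the stationary laws of the closed classes of the state chain. Each class generates a stationary process. The ergodic law of $X$ is not a nontrivial mixture of stationary laws, so every class of positive weight generates $X$. ∎

*Proof of Theorem 1, part 1.* The word $X^n$ is a function of $(S_0,Y^n)$. Therefore $H_\alpha(X^n)\le\log|\mathcal S|+nH_\alpha(p)$, and $p$ dominates $X$.

Now take the system of Lemma 1. Its stationary law is the unique solution of a linear system over $\mathbb Q(p)$, the field generated by the masses of $p$. Hence $\mathbb K\subseteq\mathbb Q(p)$. The masses sum to one, so $\tau\le|p|-1$. ∎

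### B. Three Auxiliary Results

First, the model need not contain more transcendental parameters than the process.

**Lemma 2.** *$X$ has an irreducible model whose entries are algebraic over $\mathbb K$.*

*Proof.* Regard the entries of $\pi$ and of the $M_x$ as unknowns. Normalization, stationarity and the identities $\pi M_{x_1}\cdots M_{x_n}\mathbf 1=P(x^n)$ are polynomial equations over $\mathbb K$. By Hilbert's basis theorem, finitely many of them imply the rest. Require also that each unknown be zero or positive as in the given model. This finite system has a real solution. By the Tarski–Seidenberg principle [12], it has a solution in the real closed field of the reals that are algebraic over $\mathbb K$. ∎

Fix such a model. Its entries generate a field of transcendence degree $\tau$. Let $\mu$ be its least positive entry, and let $Q_{N,i}$ be the law of $(X^N,W_N)$ given $W_0=i$.

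Second, strict domination gives majorization, with a positive fraction of the letters to spare.

**Lemma 3.** *We have $h_\alpha\to h$ as $\alpha\uparrow1$. Further, if $H_\alpha(r)\ge h_\alpha+\delta$ for some $\delta>0$ and all $\alpha\in[0,\infty]$, then there is an $m\ge2$ such that*

$$Q_{mn,i}\succeq r^{\otimes(m-1)n}\qquad\text{for all $i$ and all large $n$.} \tag{2}$$

The proof appears in Appendix A.

Third, a bounded number of rare letters lets us toss a large family of coins exactly. The *norm* of a polynomial is the sum of the absolute values of its coefficients. Fix a finite list $F$ of reals and a constant $C$. We call $\xi\in[0,1]$ *$n$-simple* if both of the following hold:

- $\xi=f(F)$ for an integer polynomial $f$ of degree at most $Cn$ and norm at most $2^{Cn}$;
- either $\xi\in\{0,1\}$, or $2^{-Cn}\le\xi\le1-2^{-Cn}$.

**Lemma 4.** *Let $\mathbb Q(F)$ have transcendence degree $\tau$. Let $r$ be a law such that some event, determined by finitely many independent draws from $r$, has probability $1/2$. For every large $n$ one can split $\tau+4$ new letters off the first letter of $r$, obtaining a law $p$, so that:*

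1. *the total mass of the new letters tends to zero as $n\to\infty$;*
2. *every $n$-simple number is the probability of an event determined by $\lfloor n/3\rfloor$ independent draws from $p$.*

The proof appears in Appendix B. The same $p$ serves all $n$-simple numbers, and the number of new letters does not depend on $C$ or $n$.

### C. The Construction

We now prove part 2 of Theorem 1. We generate a block of $X$ from most of a block of innovations, and spend the remaining letters on two coins. The device of correcting an approximate law on a rare branch is borrowed from exact distribution synthesis [13].

*Step 1: a law that contains a fair coin.* For small $\sigma>0$, the law $r^0=((1-\sigma)q,\sigma)$ is strictly majorized by $q$. It also has a larger support and a smaller maximal mass. Hence $H_\alpha(r^0)>H_\alpha(q)$ on all of $[0,\infty]$. By compactness, there are $\delta>0$ and a convex neighborhood of $r^0$, in the same simplex, in which $H_\alpha(r)\ge h_\alpha+\delta$ for all $\alpha$. We take $\sigma$ and this neighborhood so small that $\|r-q\|_1\le\varepsilon/2$ throughout it.

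Choose rational laws $r^-,r^+$ in the neighborhood, and a number $t$, with $r_1^-<t<r_1^+$. Consider the event that the first letter has frequency above $t$ in $k_0$ draws. For large $k_0$, its probability is below $1/2$ under $r^-$ and above $1/2$ under $r^+$. Along the segment between them, this probability is a nonconstant polynomial with rational coefficients. It therefore equals $1/2$ at some law $r$ with algebraic masses.

Fix this $r$, which has $|q|+1$ letters, and take $m$ from Lemma 3. For large $n$, put

$$N=mn,\qquad L=(m-1)n+1,\qquad \nu=r^{\otimes L},\qquad \lambda=2^{-cn}.$$

Here $c$ is a fixed integer, large enough that $4\lambda\le\min\{\mu^N,r_{\min}^N\}$.

Fix a state $i$, write $Q=Q_{N,i}$, and label its support $1,\dots,K$. List the atoms of $\nu$ as $z_1,z_2,\dots$. By (2), $K\le|r|^{L-1}$. All atoms of $Q$ and of $\nu$ have mass at least $4\lambda$.

*Step 2: an adjustable channel.* For $\xi\in[0,1]^{K-1}$, define a channel as follows. If $j<K$, it sends $z_j$ to $j$ with probability $\xi_j$ and to $j+1$ otherwise. It sends all other atoms to $K$. With input $\nu$, its output law $U_\xi$ satisfies

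$$U_\xi(\{1,\dots,j\})=\sum_{l<j}\nu(z_l)+\xi_j\nu(z_j),\qquad j<K. \tag{3}$$

Let $U$ be the output law when every $\xi_j$ is $1/2$. Then $Q^\circ=(Q-\lambda U)/(1-\lambda)$ is a law on $\{1,\dots,K\}$, and it differs from $Q$ by at most $2\lambda$ on every set.

*Step 3: the main channel.* We claim that $Q^\circ\succeq\nu$. It suffices to consider $k<K$. The $k$ heaviest atoms of $\nu$ lie among the extensions of some $k$ words of length $L-1$. There are $k|r|>k$ such extensions, so at least one is left out. Hence, by (2),

$$V_\nu(k)\le V_{r^{\otimes(L-1)}}(k)-4\lambda\le V_Q(k)-4\lambda\le V_{Q^\circ}(k).$$

By Fact 2, a channel with at most two outputs per input maps $\nu$ to $Q^\circ$. Describe each of its rows by the bias of one coin, and round these biases down to multiples of $\lambda^2$. The new output law $Q'$ is supported on $\{1,\dots,K\}$, and differs from $Q^\circ$ by at most $\lambda^2$ on every set.

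*Step 4: the exact correction.* Define

$$Q''=\frac{Q-(1-\lambda)Q'}{\lambda}=U+\frac{1-\lambda}{\lambda}(Q^\circ-Q').$$

This vector has total mass one, and differs from $U$ by at most $\lambda$ on every set. Solving (3) shows that $Q''=U_\xi$, where

$$\xi_j=\frac1{\nu(z_j)}\Big(Q''(\{1,\dots,j\})-\sum_{l<j}\nu(z_l)\Big)\in\Big[\frac14,\frac34\Big]. \tag{4}$$

We can now sample $Q=(1-\lambda)Q'+\lambda U_\xi$ exactly. Draw $z\sim\nu$, toss a coin of bias $\lambda$ to select one of the two channels, and toss a second coin to apply that channel to $z$.

Let $F$ consist of the entries of the model, the numbers $r_y$ and $1/r_y$, and $1/2$. It generates a field of transcendence degree $\tau$. The biases we use are $\lambda$, multiples of $\lambda^2$, and the numbers (4). Each value of $Q$ or $Q'$ on a set is a sum of $2^{O(n)}$ monomials in $F$, of degree $O(n)$, with integer coefficients of size $2^{O(n)}$. Also, $1/\lambda$ is an integer and $1/\nu(z_j)$ is a monomial in $F$. Therefore all the biases are $n$-simple, for a constant $C$ that is independent of $n$ and $i$.

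Take $p$ from Lemma 4. It has $|q|+\tau+5$ letters, and $\|p-q\|_1\le\varepsilon$ for large $n$. Merging the new letters back into the first one turns $L$ draws from $p$ into a draw from $\nu$. The two coins take at most $2n/3\le N-L$ further draws. Thus, for every $i$, there is a deterministic map $G_i$ with $G_i(Y^N)\sim Q_{N,i}$.

*Step 5: the system.* The state holds a block of $N$ output symbols, the state $i$ of the model at the end of that block, and the letters read since the block began. Initially, the block and $i$ have the law of $(X^N,W_N)$. At each step the system emits one stored symbol and stores one letter. After $N$ steps it applies $G_i$ to the stored letters, which gives the next block and the next value of $i$, and it discards the letters. The successive pairs have the same joint law as in the model, so the output has the law of $X$. ∎

## IV. The Smallest Innovation

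### A. Minimizing the Alphabet

Let $A_0=\lceil2^{h_0}\rceil\le A$. Every dominating law has at least $A_0$ letters, and the uniform law on $A_0$ letters dominates $X$. Theorem 1 therefore gives the following.

**Corollary 1.** $\ \max\{\tau+1,A_0\}\le B^*\le\tau+A_0+5$.

For example, every binary process in our class satisfies $\tau+1\le B^*\le\tau+7$, whatever the size of its model.

Consider a Markov chain with $R$ histories and positive transition probabilities. If its $R(A-1)$ free parameters are algebraically independent, then $B^*=R(A-1)+1$. Indeed, cutting $[0,1]$ at all the cumulative conditional probabilities attains the lower bound. So for almost every chain, the parameter count of [1], [2] remains valid with any finite memory.

If instead the parameters are rational or algebraic, then $A+5$ letters suffice for every $R$. This is false without a hidden state. In that setting, at most $R(A-1)$ letters reach only a finite union of proper affine subspaces of the parameter space, and some rational chains lie outside this union.

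### B. Minimizing the Entropy

Define

$$\Phi(B)=\inf\{H(q):\ q\text{ dominates }X,\ |q|\le B\}.$$

For $x\ge0$, let $\Psi(x)$ be the entropy of the law $(t,\dots,t,1-kt)$, where $t=2^{-x}$ appears $k=\lfloor2^x\rfloor$ times.

**Theorem 2.** *Let $X$ be a stationary process with an irreducible hidden Markov model. For every $B$,*

$$\Phi(B)\le H_B^*\le\Phi(B-\tau-5). \tag{5}$$

*With no bound on the alphabet, only the orders $\alpha\ge1$ matter:*

$$H^*=\inf\{H(q):\ H_\alpha(q)\ge h_\alpha\text{ for all }\alpha\ge1\}. \tag{6}$$

*In particular,*

$$\max\{h,\Psi(h_\infty)\}\le H^*\le\Psi(h)\le h+\omega\log e, \tag{7}$$

*where $\omega e^\omega=1/e$. The constant $\omega\log e=0.4017\ldots$ cannot be reduced.*

*Proof.* The bounds (5) follow from Theorem 1 and the continuity of entropy on a bounded alphabet. Hence $H^*$ is the infimum of $H(q)$ over all dominating laws, and it is at least the right side of (6).

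Conversely, let $q$ satisfy the constraints in (6), and fix $\varepsilon>0$. By Lemma 3, there is an $\alpha_0\in(0,1)$ with $h_{\alpha_0}\le h+\varepsilon$. Let

$$w=(1-\sigma,\sigma/J,\dots,\sigma/J),\qquad\sigma=\varepsilon/\log J.$$

For large $J$ we have $\varepsilon\le H(w)\le2\varepsilon$, and

$$H_{\alpha_0}(w)\ge\log J+\frac{\alpha_0}{1-\alpha_0}\log\sigma\ge\log A.$$

Then $q\otimes w$ dominates $X$. For $\alpha\ge1$ this holds by assumption. For $\alpha_0\le\alpha\le1$, its Rényi entropy is at least $h+\varepsilon$, and for $\alpha\le\alpha_0$ it is at least $\log A$. Since $H(q\otimes w)\le H(q)+2\varepsilon$, we obtain (6).

The law that defines $\Psi(x)$ majorizes every law whose masses are at most $2^{-x}$. The constraints at $\alpha=1$ and $\alpha=\infty$ thus give the lower bound in (7). For $x=h$, all Rényi entropies of this law are at least $h$, so it is feasible in (6). Writing $2^h=k+y$ with $0\le y<1$, we get

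$$\Psi(h)-h=\frac{y}{k+y}\log\frac1y . \tag{8}$$

This is largest when $k=1$ and $\ln y=-(1+y)$, that is, when $y=\omega$. Its value there is $\omega\log e$.

For sharpness, let $X$ periodically emit $j$ fair bits followed by $l-j$ zeros, with a uniformly random phase. Then $h_\alpha=j/l$ for all $\alpha$, so $H^*=\Psi(j/l)$. Now let $j/l$ tend to $\log(1+\omega)$. ∎

By (8), $H^*-h\le2^{-h}(\log e)/e$, and $H^*=h$ whenever $2^h$ is an integer.

For comparison, take a chain that leaves state $0$ with probability $\sigma$, to a uniformly chosen other state, and whose other rows are uniform on all $A$ states. Without a hidden state, its innovation entropy is at least $\log A$ for every $\sigma>0$. On the other hand, $H^*\le\Psi(h)\to0$ as $\sigma\to0$.

### C. The Binary Case

Let $X$ be a stationary binary first-order chain, and put

$$a=P(X_k=0\mid X_{k-1}=0),\qquad b=P(X_k=1\mid X_{k-1}=1).$$

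Here (6) can be solved explicitly, and the answer depends on the sign of the correlation.

**Theorem 3.** *Let $0<a,b<1$. If $a+b\ge1$, then $H^*=h$. If $a+b\le1$, then*

$$H^*=H(\beta,1-\beta),\qquad\beta=\max\Big\{a,\ b,\ \sqrt{(1-a)(1-b)}\Big\}.$$

The chain used as an example in [1, Sec. IV-A] has $a=0.15$ and $b=0.55$. Its entropy rate is $0.860$ bits. The optimal lossless innovation of [1] is $(0.15,0.30,0.55)$, with $1.406$ bits, while Theorem 3 gives $H^*=0.959$ bits.

For generic parameters, none of this saving is available on the minimal alphabet.

**Proposition 1.** *Let $a,b\in(0,1)$ be algebraically independent. Then $B^*=3$, and every innovation law with three letters is realized by a system of the form $X_k=g(Y_k,X_{k-1})$.*

Both results are proved in Appendix C. For algebraically independent parameters near the example above, $H_3^*\approx1.406$. Both rows majorize $(b,1-b)$, so this law dominates $X$ and $\Phi(3)<1$. The shift in (5) therefore cannot be dropped altogether.

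## V. Application to Causal Inference

Entropic causal inference prefers the direction in which the exogenous variable is simpler, as measured by entropy or cardinality [2], [1, Sec. VI-A]. For a time series, this suggests comparing the innovations of $X$ with those of its time reversal $\tilde X$. The latter gives the word $x_1\cdots x_n$ the probability $P(x_n\cdots x_1)$.

Without a hidden state, the comparison can be informative. Let $A\ge3$, and let a chain move from $i\in\{0,\dots,A-1\}$ to $0$ or to $\min\{i+1,A-1\}$, with equal probabilities. A fair coin drives it forward. The backward transition law from state $0$ is $(2^{-1},2^{-2},\dots,2^{1-A},2^{1-A})$. The backward direction therefore needs at least $A$ letters and $2-2^{2-A}$ bits.

With a hidden state, a fair coin drives both directions. This is an instance of an exact symmetry, which we derive from the bijection behind the Markov chain tree theorem [14].

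**Theorem 4.** *A stationary process with an irreducible hidden Markov model and its time reversal have the same innovation laws.*

*Proof.* Let $p$ be an innovation law of $X$, realized as in Lemma 1. A *tree* $T$ consists of a root $s\in\mathcal S$ and an assignment of a letter to every other state, such that following the assigned transitions from any state leads to $s$. Trees exist by irreducibility. The weight of a tree is the product of the probabilities of its letters. Let $\Gamma$ be the law on trees that is proportional to this weight.

The states of the new system are the trees, and its initial law is $\Gamma$. Given a tree $T$ with root $s$ and a letter $y$, assign $y$ to $s$. The assigned transitions now contain exactly one cycle, and this cycle passes through $s$. Let $s'$ be the predecessor of $s$ on it, and let $y'$ be the letter of $s'$. Erasing $y'$ leaves a tree $T'$ with root $s'$. The system moves to $T'$ and emits the symbol $x$ for which $g(y',s')=(x,s)$.

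The map $(T,y)\mapsto(T',y')$ is a bijection: to invert it, assign $y'$ to $s'$ and erase the letter of its successor. It preserves $\Gamma\otimes p$, because both sides are weighted by the same full assignment of letters. By induction,

$$(T_n,Y_1',\dots,Y_n')\sim\Gamma\otimes p^{\otimes n}.$$

Let $s_k$ be the root of $T_k$, and let $\tilde X_k$ be the $k$-th output. Then $g(Y_k',s_k)=(\tilde X_k,s_{k-1})$. Read from $k=n$ down to $k=1$, this is a run of the original system, started at $s_n$ and driven by independent letters.

Since $s_1$ and $s_0$ have the same law, this law is the stationary law of the original system. Hence $(\tilde X_n,\dots,\tilde X_1)$ is distributed as $X^n$, and $p$ is an innovation law of $\tilde X$. The reverse inclusion follows by symmetry. ∎

Consequently, any test that minimizes a function of the innovation law over systems of the form (1) returns a tie between the two directions of time. To obtain a direction, one must also restrict or penalize the system.

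## VI. Discussion

A finite hidden memory affects the two objectives of [1] very differently. It brings the innovation entropy within a universal constant of the entropy rate, and the remaining gap is described exactly by the Rényi rates of order at least one. In contrast, it does not reduce the alphabet of a generic Markov chain at all. For a fixed output alphabet, what determines the number of letters, up to an additive constant, is the number of algebraically independent parameters.

We have not bounded the number of states, which is very large in our construction, and we do not claim that $H^*$ is attained. The exact values of $B^*$ and $H_B^*$ within the ranges of Corollary 1 and (5) also remain open.

## Appendix A

We prove Lemma 3. Let $u_m$ be the greatest lower bound of the laws $Q_{m,i}$ under majorization (see [3]), defined by

$$V_{u_m}(k)=\min_iV_{Q_{m,i}}(k).$$

The right side is concave in $k$, so its increments form a nonincreasing probability vector.

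Split the output into $n$ blocks of length $m$, and pair each block with the state at its end. Given the earlier pairs, each pair has one of the laws $Q_{m,j}\succeq u_m$. Their joint law therefore majorizes $u_m^{\otimes n}$. Since $(X^{mn},W_{mn})$ is a function of these pairs,

$$Q_{mn,i}\succeq u_m^{\otimes n}. \tag{9}$$

It follows that $H_\alpha(X^{mn})\le\log R+nH_\alpha(u_m)$, and so $h_\alpha\le H_\alpha(u_m)/m$. We claim that

$$\lim_{m\to\infty}\frac1mH_\alpha(u_m)=h_\alpha,\qquad0\le\alpha<\infty. \tag{10}$$

Only the upper bound remains to be shown.

*The case $\alpha<1$.* Choose $i$ that attains the minimum in $V_{u_m}(k-1)$. Then $u_m(k)$ is at most the $k$-th largest mass of $Q_{m,i}$. Moreover, $Q_{m,i}(x^m,j)\le P(x^m)/\pi_{\min}$. Summing over the supports,

$$\sum_ku_m(k)^\alpha\le R^2\pi_{\min}^{-\alpha}\sum_{x^m}P(x^m)^\alpha .$$

*The case $\alpha>1$.* Let $E$ consist of the $k$ most probable words of length $m$. From some initial state $j$, the probability of $E$ is at least $P(E)$. From any state $i$, there is a path to $j$ of length less than $R$ that emits a fixed word and has probability at least $\mu^R$. On the event that this path is followed by a word of $E$, the pair $(X^m,W_m)$ takes at most $Rk$ values. Hence

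$$R\,V_{Q_{m,i}}(k)\ge V_{Q_{m,i}}(Rk)\ge\mu^RP(E).$$

Thus $u_m$ weakly majorizes $(\mu^R/R)P_{X^m}$. The function $t^\alpha$ is increasing and convex, so [11]

$$\sum_ku_m(k)^\alpha\ge(\mu^R/R)^\alpha\sum_{x^m}P(x^m)^\alpha .$$

In both cases, $H_\alpha(u_m)\le H_\alpha(X^m)+O(1)$.

*The case $\alpha=1$.* Fix $\varepsilon>0$. By the Shannon–McMillan theorem, some set of at most $2^{m(h+\varepsilon)}$ words has probability tending to one. Since $\pi_{\min}>0$, this holds from every initial state. So $u_m$ puts mass $1-o(1)$ on at most $R2^{m(h+\varepsilon)}$ atoms. It has at most $RA^m$ atoms in all, which gives $H(u_m)\le m(h+\varepsilon)+o(m)$. This proves (10).

For the first assertion of the lemma, note that $h\le\lim_{\alpha\uparrow1}h_\alpha\le H(u_m)/m$ for every $m$, and apply (10).

For the second, choose $0=\alpha_0<\dots<\alpha_J=\infty$ so that $H_\alpha(r)$ drops by at most $\delta/3$ between consecutive points. Choose $m>3H_0(r)/\delta$ so large that $H_{\alpha_j}(u_m)\le m(h_{\alpha_j}+\delta/3)$ for all $j<J$. For $\alpha\in[\alpha_j,\alpha_{j+1}]$,

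$$H_\alpha(u_m)\le H_{\alpha_j}(u_m)\le m\big(H_\alpha(r)-\delta/3\big)<(m-1)H_\alpha(r).$$

Fact 1, applied to $r^{\otimes(m-1)}$ and $u_m$, together with (9), yields (2). ∎

## Appendix B

We prove Lemma 4. All constants may depend on $F$, $C$ and $r$, but not on $n$ or on the simple number under consideration.

*Step 1: few generators.* We show that $F\subset\mathbb Z[\theta_1,\dots,\theta_s]$ for some reals $\theta_j$, where $s=\tau+1$.

Let $\theta_1,\dots,\theta_\tau$ be a transcendence basis of $\mathbb Q(F)$, and put $\Lambda=\mathbb Z[\theta_1,\dots,\theta_\tau]$. Let $y\ne0$ be a primitive element of $\mathbb Q(F)$ over the fraction field of $\Lambda$, scaled to be integral over $\Lambda$. Then $F\subset d^{-1}\Lambda[y]$ for some nonzero $d\in\Lambda$. Set $\theta_s=1/(dy)$.

Dividing a monic equation for $y$ by a power of $y$ shows that $y\in\Lambda[1/y]$. Since $1/y=d\theta_s$, the ring $\Lambda[\theta_s]$ contains $y$. It then also contains $1/d=y\theta_s$, and hence $F$.

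The numbers $0$ and $1$ need no proof. By passing to the complement, we may assume $0<\xi\le1/2$. Write $\xi=2^{-v}\zeta$, with $1/4<\zeta\le1/2$ and an integer $0\le v\le Cn$. Then $\zeta$ is an integer polynomial in $\theta$, of degree at most $C_1n$ and norm $2^{O(n)}$, for a constant $C_1\ge1$.

*Step 2: one more generator lowers the degree.* Fix an integer $\kappa\ge5C_1+1$. With $\theta_{s+1}=0$, define

$$\phi_0=\theta_1,\qquad\phi_j=\theta_j^\kappa+\theta_{j+1}\quad(1\le j\le s).$$

In a monomial in $\theta$ and $\phi$, replace a factor $\theta_j^\kappa$ by $\phi_j-\theta_{j+1}$. This produces at most two monomials. In each, the degree in $\theta$ has dropped by at least $\kappa-1$, and the degree in $\phi$ has risen by at most one.

Repeating this turns a monomial of degree $D$ in $\theta$ into a signed sum of at most $2^D$ monomials. Each has degree at most $D/(\kappa-1)$ in $\phi$, and degree less than $\kappa$ in every $\theta_j$. The finitely many remaining monomials in $\theta$ are fixed integer polynomials in $\phi$, because $\theta_1=\phi_0$ and $\theta_{j+1}=\phi_j-\theta_j^\kappa$.

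Therefore $\zeta=f(\phi_0,\dots,\phi_s)$, where $f$ is an integer polynomial of norm $\|f\|=2^{O(n)}$ and degree at most $n/5+O(1)\le n/4$.

*Step 3: the new letters.* Let $\eta=2^{-C_2n}$, where $C_2$ is an integer. Write

$$\phi_j=\phi_j'+\eta w_j,\qquad\phi_j'\in\eta^2\mathbb Z,\quad0<w_j\le\eta .$$

Expanding $f$ in powers of $w$ gives

$$\zeta=c_0+\sum_{0<|\gamma|\le n/4}c_\gamma w^\gamma ,$$

where all the coefficients lie in $\eta^{2n}\mathbb Z$. We fix $C_2$ so large that

$$\sum_{\gamma\ne0}|c_\gamma|\le\eta\,\|f\|\,\big(2+\max_j|\phi_j|\big)^{n/4}\le2^{-n}. \tag{11}$$

Let $\ell=\lceil n^{3/4}\rceil$. We give the new letters the masses

$$w_0,\ \dots,\ w_s,\quad2^{-\ell},\quad2^{-\ell^2}.$$

There are $\tau+4$ of them. They do not depend on $\xi$, and their total mass tends to zero.

Merging the new letters back recovers $r$, so a bounded number of draws from $p$ gives a fair bit. Any integer $0\le e<\ell^3$ can be written as $e_0+e_1\ell+e_2\ell^2$, with digits less than $\ell$. Consider the event that $e_0$ fair bits are all zero, and that the following draws are $e_1$ copies of the letter of mass $2^{-\ell}$, then $e_2$ copies of the letter of mass $2^{-\ell^2}$, and then $\gamma_j$ copies of each letter of mass $w_j$. This event has probability $2^{-e}w^\gamma$ and uses $|\gamma|+O(\ell)$ draws.

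*Step 4: the coin.* Let $I=\lfloor2^\ell c_0\rfloor$. The numbers $2^\ell c_0-I$ and $2^\ell|c_\gamma|$, for $\gamma\ne0$, lie in $[0,1)$ and have at most $2C_2n^2<\ell^3$ binary digits. Expanding them in binary gives

$$2^\ell\zeta=I+\sum_{t=1}^J\pm\,\rho_t ,$$

where $J=O(n^{\tau+4})$, and each $\rho_t$ has the form $2^{-e}w^\gamma$ with $e<\ell^3$ and $|\gamma|\le n/4$.

By (11), $|c_0-\zeta|\le2^{-n}$. Since $1/4<\zeta\le1/2$, we have $J\le I\le2^\ell-J$ for large $n$. Pair each negative term with one unit of $I$, and pad with zeros. This writes $2^\ell\zeta$ as a sum of exactly $2^\ell$ terms, each equal to $0$, $1$, some $\rho_t$, or some $1-\rho_t$.

Use $\ell$ fair bits to select one of these terms, and realize it by Step 3. The resulting event has probability $\zeta$. Intersect it with an independent event of probability $2^{-v}$, also from Step 3. We obtain an event of probability $\xi$ that uses at most $n/4+O(n^{3/4})\le\lfloor n/3\rfloor$ draws. ∎

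## Appendix C

*Proof of Theorem 3.* Write $\bar x=1-x$, assume $a\le b$, and put $t=\sqrt{\bar a\bar b}$. The entrywise $\alpha$-th power of the transition matrix is similar to

$$K_\alpha=\begin{pmatrix}a^\alpha&t^\alpha\\t^\alpha&b^\alpha\end{pmatrix}.$$

Hence $h_\alpha=(\log\rho_\alpha)/(1-\alpha)$, where $\rho_\alpha$ is the largest eigenvalue of $K_\alpha$. A law $(\beta,\bar\beta)$ is thus feasible in (6) if its entropy is at least $h$ and

$$\beta^\alpha+\bar\beta^\alpha\le\rho_\alpha\qquad\text{for all }\alpha>1. \tag{12}$$

The condition on the entropy follows from (12), since $\rho_\alpha$ is differentiable at $\alpha=1$ and $h_\alpha\to h$.

*The case $a+b\ge1$.* Here $\max\{a,\bar a\}\le b$. Since $h$ is an average of the two row entropies, there is a $\beta\in[\max\{a,\bar a\},b]$ with $H(\beta,\bar\beta)=h$. It suffices to prove (12) for this $\beta$.

Put $c=\pi_0\bar a=\pi_1\bar b$, and note that $\pi_0\le\pi_1$. Let $e$ and $f$ be the nonincreasing rearrangements of

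$$(\pi_1b,\ \pi_0a,\ c,\ c)\qquad\text{and}\qquad(\pi_1\beta,\ \pi_0\beta,\ \pi_1\bar\beta,\ \pi_0\bar\beta).$$

These are the law of $(X_1,X_2)$ and the product $\pi\otimes(\beta,\bar\beta)$, so they have equal entropies. The range of $\beta$ gives

$$\begin{aligned}e_1&=\pi_1b\ge f_1,&e_2&=\pi_0\max\{a,\bar a\}\le f_2,\\e_3&=c\le f_3,&e_4&=\pi_0\min\{a,\bar a\}\ge f_4.\end{aligned}$$

We use a single-crossing argument in the manner of [15]. Let

$$G(x)=\sum_j(e_j-x)_+-\sum_j(f_j-x)_+ .$$

By the four inequalities, $G$ is nonincreasing on $[0,e_4]$, nondecreasing on $[e_4,f_1]$, and nonincreasing on $[f_1,1]$. It vanishes near $0$ and at $1$. So there is an $x_0>0$ with $G\le0$ to its left and $G\ge0$ to its right. Equality of the entropies means that $\int_0^1G(x)\,dx/x=0$. Hence, for $\alpha>1$,

$$\sum_je_j^\alpha-\sum_jf_j^\alpha=\alpha(\alpha-1)\int_0^1G(x)\big(x^{\alpha-1}-x_0^{\alpha-1}\big)\frac{dx}x\ge0 .$$

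The Rayleigh quotient of $K_\alpha$ at $(\pi_0^{\alpha/2},\pi_1^{\alpha/2})$ equals $\sum_je_j^\alpha/(\pi_0^\alpha+\pi_1^\alpha)$. By the last inequality it is at least $\beta^\alpha+\bar\beta^\alpha$, which proves (12).

*The case $a+b\le1$.* Let $\beta=\max\{b,t\}$, which is at least $1/2$. We have $2^{-h_\infty}=\beta$, so (7) gives $H^*\ge H(\beta,\bar\beta)$. It remains to prove (12).

If $\beta=b$, both rows of the transition matrix majorize $(b,\bar b)$. The row sums of its entrywise $\alpha$-th power are then at least $b^\alpha+\bar b^\alpha$, and (12) follows.

Suppose that $\beta=t$, and put $s=1-t$. If $a=b$, then $s=a$ and (12) is an equality. Otherwise $a<s<b$. It suffices to show that the characteristic polynomial of $K_\alpha$ is nonpositive at $t^\alpha+s^\alpha$. With $x=\ln(b/s)$ and $y=\ln(s/a)$, this condition rearranges to

$$D(\alpha):=\frac1{e^{\alpha x}-1}-\frac1{e^{\alpha y}-1}\le1+(s/t)^\alpha . \tag{13}$$

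Equality holds at $\alpha=1$, because $t+s=1$ is an eigenvalue of $K_1$. In particular $D(1)>0$, so $x<y$. Therefore

$$\alpha D(\alpha)=\int_x^y\Big(\frac{\alpha}{2\sinh(\alpha z/2)}\Big)^2dz$$

decreases in $\alpha$. On the other hand, $\alpha(1+(s/t)^\alpha)$ increases. Its derivative has the form $1+(1-z)e^{-z}$, which is positive for every real $z$. This proves (13) for all $\alpha\ge1$. ∎

*Proof of Proposition 1.* Here $\tau=2$, so $B^*=3$ by Section IV-A. Let $p$ be an innovation law with three letters, realized as in Lemma 1. Since $a,b\in\mathbb Q(p_1,p_2)$, the masses $p_1,p_2$ are algebraically independent. Every rational identity over $\mathbb Q$ that they satisfy therefore holds identically. Write $a=f(p)$, where $f$ is a rational function on the plane $p_1+p_2+p_3=1$.

Let $T_0(p)$ be the matrix of state transitions that emit the symbol $0$. Its entries are sums of letter probabilities. Since $P(0^n)=P(0)a^{n-1}$, the Cayley–Hamilton theorem shows that $a$ is an eigenvalue of $T_0(p)$. Thus $f$ is integral over $\mathbb Z[p_1,p_2]$. This ring is integrally closed, so $f$ is an integer polynomial.

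For every real point $v$ of the plane, $f(v)$ is an eigenvalue of $T_0(v)$. Hence $|f(v)|\le\|v\|_1$, and $f$ has degree at most one. We may therefore write $f(v)=\sum_yc_yv_y$, where the integers $c_y$ are its values at the vertices of the simplex.

Now drive the same system, in its stationary regime, by any strictly positive law $v$. The rational identity $P_v(00)=f(v)P_v(0)$ still holds, and $P_v(0)>0$. So $0\le f\le1$ on the simplex, and every $c_y$ is $0$ or $1$.

Thus $a$ is the probability of a set of letters, and by the same argument so is $b$. These two sets define the required system $X_k=g(Y_k,X_{k-1})$. ∎

## References

[1] A. Painsky, S. Rosset and M. Feder, "Innovation representation of stochastic processes with application to causal inference," arXiv preprint, 2018; *IEEE Trans. Inf. Theory*, 2020.

[2] M. Kocaoglu, A. G. Dimakis, S. Vishwanath and B. Hassibi, "Entropic causal inference," in *Proc. AAAI*, 2017.

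[3] C. T. Li, "Efficient approximate minimum entropy coupling of multiple probability distributions," *IEEE Trans. Inf. Theory*, 2021. Numbering as in arXiv:2006.07955.

[4] S. Compton, D. Katz, B. Qi, K. Greenewald and M. Kocaoglu, "Minimum-entropy coupling approximation guarantees beyond the majorization barrier," in *Proc. AISTATS*, 2023.

[5] S. Compton, "Efficient ε-approximate minimum-entropy couplings," *IEEE Trans. Inf. Theory*, vol. 72, no. 9, 2026.

[6] K. Yano and K. Yasutomi, "Realization of finite-state mixing Markov chain as a random walk subject to a synchronizing road coloring," arXiv:1006.0534.

[7] N. Harvey, A. E. Holroyd, Y. Peres and D. Romik, "Universal finitary codes with exponential tails," *Proc. London Math. Soc.*, 2007.

[8] L. Yu and V. Y. F. Tan, "Simulation of random variables under Rényi divergence measures of all orders," *IEEE Trans. Inf. Theory*, 2019.

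[9] A. K. Jensen, "Asymptotic majorization of finite probability distributions," *IEEE Trans. Inf. Theory*, 2019. Numbering as in arXiv:1808.05157.

[10] E. Mossel and Y. Peres, "New coins from old: computing with unknown bias," *Combinatorica*, 2005.

[11] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[12] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[13] G. R. Kumar, C. T. Li and A. El Gamal, "Exact common information," in *Proc. IEEE ISIT*, 2014.

[14] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, 1989.

[15] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, 1963.
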